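# Random Affinity Sets and a Central Limit Theorem with Optimal Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Gaussian approximation for sums of dependent random vectors of any dimension, finite or infinite. Each summand is computed from independent shocks. It may read arbitrarily many of them, and may use the values already read to choose the next one. The main assumption is that the summands reading any one shock have total norm at most $k$, in a moment of logarithmic order. The squared quadratic Wasserstein distance to the Gaussian law with the same mean and covariance is then at most $\sum_j\min(\lambda_j,k^2)$ times a power of a logarithm, where the $\lambda_j$ are the eigenvalues of the covariance. For every spectrum, independent summands already produce an error of this order, so the dependence costs only logarithms. The dependency graph may be complete and the covariance may be singular. We apply the result to experiments with many contrasts, to entire epidemic curves on directed networks, and to the component-size distribution of any random graph with independent edges.

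**Keywords:** Central limit theorem, dependent data, high dimensions, Wasserstein distance, martingale embedding

## 1. Introduction

In a networked population any two outcomes can be correlated, and the object of study is often a long vector, such as a table of subgroup effects or an epidemic curve. Chandrasekhar, Jackson, McCormick and Thiyageswaran (2023) address the first difficulty. They attach to each observation a fixed *affinity set* and derive a central limit theorem from three conditions. The first bounds third moments inside the sets. The second bounds fourth-order covariances between sets. The third bounds conditional means given the sum outside a set. Their theorem is for fixed dimension and gives no rate.

The last two conditions are hard to verify in a contagion model, because the units that move together are selected by the realized process. We let the affinity sets be random, and attach them to the underlying shocks. A condition inside each set then suffices, and it gives the same error, up to logarithms, as independence would.

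The benchmark is due to Zhai (2018). A sum of $n$ i.i.d. vectors in $\mathbb R^p$, each of norm at most $k$, is within Wasserstein distance $Ck\sqrt p\,(1+\log n)$ of a Gaussian vector, and the factor $k\sqrt p$ is necessary. Eldan, Mikulincer and Zhai (2020) improved the logarithm using martingale embeddings.

Results for dependent sums usually assume sparse, deterministic neighborhoods (Baldi and Rinott, 1989; Chen and Shao, 2004; Janisch and Lehéricy, 2022; Fang and Koike, 2023). Perturbation methods avoid such neighborhoods, but they require control of how the effects of different shocks interact, or of how quickly those effects stabilize (Chatterjee, 2008; Lachièze-Rey, Peccati and Yang, 2020). The closest structural assumption to ours is that of a *read-$k$ family*, in which each independent input enters at most $k$ fixed summands. Such families satisfy variance and tail inequalities (Madiman and Barron, 2007; Gavinsky, Lovett, Saks and Srinivasan, 2015). We know of no earlier result that reaches Zhai's dependence on the dimension for them.

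To preview the theorem, write $S=\sum_iX_i$ and let $\mathcal A_e$ be the random set of summands that read shock $e$. Informally, if

$$\sum_{i\in\mathcal A_e}\|X_i\|\lesssim k\qquad\text{for every shock }e,$$

then $S$ is Gaussian up to an error of about $k$ in each principal direction whose standard deviation exceeds $k$.

Four features matter in applications. First, nothing restricts how many shocks a summand reads. Second, the sets $\mathcal A_e$ are random, and may occasionally be far larger than $k$. Third, no lower bound on the variance is needed, so cancellation among summands is allowed. Fourth, the bound adapts to the covariance spectrum and is optimal for each spectrum up to logarithms.

The proof reveals the shocks along a Brownian motion, following the embedding approach of Eldan, Mikulincer and Zhai. The main new estimate says that the conditional standard deviation of the sum is essentially Lipschitz in the revealed information. Its first ingredient is a bound on correlations with linear functions, related to estimates of Aizenman, Kesten and Newman (1987) and Schramm and Steif (2010). We combine this with two classical facts. Bounded polynomials of low degree have small derivatives, as exploited by Nisan and Szegedy (1994). Nonnegative functions with bounded second derivative have Lipschitz square roots (Glaeser, 1963).

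Section 2 states the theorem. Section 3 treats standard dependence structures and shows in what sense the bound is optimal. Section 4 gives applications, and Section 5 describes limitations. The proofs of the general results are in the Appendix.

## 2. The Theorem

Let $X_i$ be a finite collection of random vectors in a separable real Hilbert space $\mathcal H$. Let $S=\sum_iX_i$ have mean $\mu$ and covariance operator $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. In a triangular array every object may vary with the row. We write $C,c$ for positive absolute constants, $\|\cdot\|_r$ for the $L^r$ norm of a real random variable, and

$$\mathcal W_2(Y,Y')^2=\inf \mathrm E\|Y-Y'\|^2,$$

where the infimum is over couplings.

### 2.1. Affinity Sets

Let $\xi_1,\dots,\xi_N$ be *shocks* with values in arbitrary measurable spaces. A random set $J_i\subseteq[N]$ is a *reading set* for $X_i$ if, for each fixed $J$, the vector $X_i\mathbf 1\{J_i=J\}$ is a measurable function of $(\xi_e)_{e\in J}$.

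A fixed set of shocks that determines $X_i$ is a reading set. So is the set inspected by any procedure that computes $X_i$ by querying shocks one at a time.

The *affinity set* and the *load* of shock $e$ are

$$\mathcal A_e=\{i:e\in J_i\},\qquad \Lambda_e=\sum_{i\in\mathcal A_e}\|X_i\|.$$

A summand that vanishes in a given realization adds nothing to the load. For this reason the summands should not be centered before the load is computed.

### 2.2. The Central Limit Theorem

Fix $k>0$ and $M\ge\max(N,100)$, and put $L=\lceil\log M\rceil$. The first assumption specifies the source of the dependence.

**Assumption 1 (Independent shocks).** *The shocks are independent, and each $X_i$ has a reading set.*

The second is a crude worst-case bound. In our applications $M$ is polynomial in the population size.

**Assumption 2 (Worst-case load).** *$\Lambda_e\le Mk$ almost surely, for every $e$.*

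The third sets the scale of the error. For example, if the loads have exponential tails at scale $\ell$, it holds with $k=CL\ell$.

**Assumption 3 (Load within affinity sets).** *$\|\Lambda_e\|_L\le k$ for every $e$.*

**Theorem 1.** *Under Assumptions 1–3,*

$$\mathcal W_2\big(S,\mathcal N(\mu,\Sigma)\big)^2\le CL^{11}\sum_j\min(\lambda_j,k^2).$$

The eigenvalues need not be computed. The operator $\min(\Sigma,k^2)$ is dominated by both $\Sigma$ and $k^2I$. Hence every orthogonal projection $\Pi$ satisfies

$$\sum_j\min(\lambda_j,k^2)\le k^2\operatorname{rank}\Pi+\operatorname{tr}\big((I-\Pi)\Sigma\big).\tag{2.1}$$

Taking $\Pi=I$ and standardizing gives a central limit theorem in growing dimension.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, $\mathcal H=\mathbb R^p$, and $\Sigma\succeq s^2I_p$ with $s>0$. Then*

$$\mathcal W_2\big(\Sigma^{-1/2}(S-\mu),\mathcal N(0,I_p)\big)\le CL^{11/2}\,\frac{k\sqrt p}{s}.$$

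The proof also controls the total covariance, which helps with the last term of (2.1).

**Proposition 1.** *If Assumptions 1–3 hold and $\mathcal H=\mathbb R$, then*

$$\operatorname{var}S\le CL^2k\Big(\Big\|\sum_i|X_i|\Big\|_2+k\Big).$$

## 3. Models of Dependence

### 3.1. Independent Summands

**3.1.1. Environment.** Fix $k$ and any positive numbers $\lambda_1,\dots,\lambda_p$. Set $n_j=\lceil\lambda_j/k^2\rceil$ and $b_j=(\lambda_j/n_j)^{1/2}$. Let coordinate $j$ of $S$ be $b_j$ times a sum of $n_j$ fair signs, with all signs independent.

**3.1.2. Application of Theorem 1.** Each sign is a shock with load $b_j\le k$, and the covariance has the prescribed spectrum. We use Zhai's lattice argument for a lower bound.

Coordinate $j$ lies in a translate of $2b_j\mathbb Z$. A Gaussian variable of variance at least $b_j^2$ has mean squared distance at least $cb_j^2$ from such a set. Since $b_j^2\ge\frac12\min(\lambda_j,k^2)$,

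$$\mathcal W_2\big(S,\mathcal N(\mu,\Sigma)\big)^2\ge c\sum_j\min(\lambda_j,k^2).$$

Thus, for every finite spectrum, only the logarithmic factor in Theorem 1 can be improved.

### 3.2. Read-$k$ Families and Complete Dependency Graphs

**3.2.1. Environment.** Suppose that $\|X_i\|\le1$, the reading sets are fixed, and each shock belongs to at most $k$ of them. For example, give every pair of units its own shock, and let $X_i$ be any function of the shocks involving $i$. Then $k=2$, although every two summands can be dependent.

**3.2.2. Application of Theorem 1.** The assumptions hold with $M=\max(N,100)$. In $\mathbb R^p$ the distance is at most $Ck\sqrt p\,L^{11/2}$, whatever the degree of the dependency graph.

### 3.3. Non-Mixing Autoregressive Processes

**3.3.1. Environment.** Following Andrews (1984), let $Y_t=\sum_{l\ge0}\rho^l\epsilon_{t-l}$, with i.i.d. Bernoulli innovations and $0<\rho\le1/2$. Consider $S=\sum_{t=1}^n\varphi(Y_t)$, where $\varphi:\mathbb R\to\mathcal H$ is 1-Lipschitz and $\varphi(0)=0$.

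**3.3.2. Application of Theorem 1.** The shocks are $\epsilon_1,\dots,\epsilon_n$, together with one shock, indexed by $0$, that contains all earlier innovations. For $0\le l<t$, let $Y_t^{(l)}$ be the series truncated at lag $l$. Set $Y_t^{(-1)}=0$ and $Y_t^{(t)}=Y_t$.

Use the summands $\varphi(Y_t^{(l)})-\varphi(Y_t^{(l-1)})$ for $0\le l\le t$. Each has norm at most $2\rho^l$ and reading set $\{t-l,\dots,t\}$. Every load is therefore at most $2\sum_l(l+1)\rho^l\le8$, and the theorem applies with $k=8$.

### 3.4. Dependence Through a Population Average

**3.4.1. Environment.** Let $\bar\xi$ be the average of $N=2^d$ independent fair signs, and let

$$S=\frac N{2d}\big[(1+\bar\xi)^d+(1-\bar\xi)^d\big].$$

**3.4.2. Application of Theorem 1.** Expand $S$ into the nonnegative summands $\frac{N^{1-d}}{2d}\prod_{j=1}^d(1\pm\xi_{e_j})$, indexed by a sign and a tuple in $[N]^d$. Then

$$\Lambda_e\le(1+\bar\xi)^{d-1}+(1-\bar\xi)^{d-1}\le\min\big(2^d,\,2e^{d|\bar\xi|}\big).$$

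For large $d$, the assumptions hold with $M=N$ and an absolute constant $k$.

On the other hand, $S=N/d+\frac{d-1}2N\bar\xi^2+o(1)$ in $L^2$. So $(S-\mu)/d$ converges in $\mathcal W_2$ to $(\chi_1^2-1)/2$, and $S$ is at distance at least $cL$ from every Gaussian law. The factor $L^{11}$ therefore cannot be replaced by $o(L^2)$.

## 4. Applications

### 4.1. Peer Effects with Many Contrasts

**4.1.1. Environment.** Treatments are assigned independently to $n$ units. The treatment, exposure and outcome of unit $i$ are determined by the assignments in a set $J_i$, and each assignment belongs to at most $D$ of these sets.

Let $\hat\tau=n^{-1}\sum_iX_i$ be a vector of $p$ Horvitz–Thompson contrasts, as in Aronow and Samii (2017), with $\|X_i\|\le b$. Suppose, for instance, that the coordinates refer to disjoint subgroups, outcomes are bounded, and exposure probabilities are bounded below. Then $b$ does not depend on $p$.

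**4.1.2. Application of Theorem 1.** Taking $k=bD$ and $M=\max(n,100)$ gives

$$\mathcal W_2\Big(\sqrt n(\hat\tau-\mathrm E\hat\tau),\ \mathcal N\big(0,n\operatorname{cov}\hat\tau\big)\Big)\le CbD\sqrt{p/n}\;L^{11/2}.$$

No restriction is placed on how outcomes respond to the assignments in $J_i$. Some units may respond to the whole population.

### 4.2. Diffusion on Directed Networks

**4.2.1. Environment.** Each of $n$ nodes has an external infection time $s_v\in[0,\infty]$, which is zero for a seed. Each arc has a transmission delay $\tau_{uv}\in[0,\infty]$, which is infinite if transmission fails.

Assume that the vectors $\xi_v=(s_v,(\tau_{uv})_u)$ are independent across $v$. This includes independent cascades with independent seeding on any directed network.

Let $d(v,i)$ be the least total delay along a path from $v$ to $i$. Node $i$ is infected at time $T_i=\min_v(s_v+d(v,i))$. Fix a horizon $T\le\infty$. Put $\bar T_i=T_i$ if $T_i\le T$, and $\bar T_i=\infty$ otherwise. Define

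$$D_v=\#\{i:\ d(v,i)<\infty,\ d(v,i)\le\min(T_i,T)\}.$$

These are the nodes that a seed at $v$ would reach within the horizon, and no later than the actual epidemic does. Let $M=\max(n,100)$ and $\kappa=\max(1,\max_v\|D_v\|_L)$.

**4.2.2. Application of Theorem 1.**

**Corollary 2.** *Let $S=\sum_ih_i(\bar T_i)$, where the $h_i$ are measurable, $\mathcal H$-valued, and of norm at most one.*

*(i) Theorem 1 holds with $k=\kappa$.*

*(ii) If the $h_i$ vanish at all finite arguments, then $D_v$ can be replaced by the number of additional infections by time $T$ that result from seeding $v$.*

*(iii) Suppose that all finite times are integers and $1\le T\le n$. Let $I(t)$ be the number infected by time $t$. Then $I$ can be coupled to a Gaussian process $\tilde I$ with the same mean and covariance so that*

$$\mathrm E\max_{0\le t\le T}|I(t)-\tilde I(t)|^2\le CL^{13}\kappa^2T.$$

*Proof.* Run Dijkstra's algorithm backward from $i$, reading $\xi_v$ when $v$ is settled. Stop when the next distance is infinite, exceeds $T$, or exceeds the least value of $s_v+d(v,i)$ found so far.

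This procedure determines $\bar T_i$. It reads exactly those $v$ for which $d(v,i)$ is finite and at most $\min(T_i,T)$. Hence $\Lambda_v\le D_v\le n$, which proves (i). In (ii), only uninfected nodes contribute to the load.

For (iii), cover $\{0,\dots,T\}$ by a dyadic system of at most $4(T+1)$ intervals. Let $h_i(t)$ list the indicators of the intervals containing $t$, with $h_i(\infty)=0$. Then $\|h_i\|^2\le CL$, so Theorem 1 gives a coupling with mean squared error at most $CL^{12}\kappa^2T$. Each $I(t)$ is a sum of at most $CL$ coordinates of $S$. Cauchy–Schwarz completes the proof. ∎

For a concrete case, suppose that arcs transmit independently and that each node transmits along at most $1-\delta$ arcs in expectation. Explore the set reachable from $v$, one node at a time. For this set to exceed size $x$, the first $x$ nodes must discover at least $x$ others. The Chernoff bound gives $\mathrm P(D_v>x)\le e^{-c\delta^2x}$ for integers $x\ge1$. Hence $\kappa\le CL\delta^{-2}$, for all degrees and all seeding probabilities. Corollary 2 itself does not assume subcriticality.

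### 4.3. Components of Random Networks

**4.3.1. Environment.** Join each pair of $n$ nodes independently, with arbitrary probabilities. Nodes may also carry independent marks, such as treatments.

Let $S=\sum_U\varphi(U)$, summed over connected components. Here $\varphi(U)\in\mathcal H$ has norm at most one and is any measurable function of the component, including its edges and marks. One example is the vector $\mathbf K=(K_1,\dots,K_n)$, where $K_s$ counts the components of size $s$.

**4.3.2. Application of Theorem 1.**

**Corollary 3.** *Theorem 1 holds for $S$ with $k=2$ and $M=\max(n^2,100)$. In particular, for every choice of edge probabilities,*

$$\mathcal W_2\big(\mathbf K,\mathcal N(\mathrm E\mathbf K,\operatorname{cov}\mathbf K)\big)\le CL^{13/2}n^{1/4}.$$

*The exponent $1/4$ is optimal.*

*Proof.* Use one summand $\varphi(U)\mathbf 1\{U\text{ is a component}\}$ for each set $U$ of nodes. It reads the marks in $U$ and the potential edges incident to $U$. An edge touches at most two components, so every load is at most two.

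There are at most $\sqrt n$ components of size greater than $\sqrt n$. Apply Proposition 1 to $\sum_{s>\sqrt n}\pm K_s$ and average over the signs. This gives

$$\sum_{s>\sqrt n}\operatorname{var}K_s\le CL^2\sqrt n.$$

Now apply (2.1), with $\Pi$ projecting onto the coordinates $s\le\sqrt n$.

For optimality, take disjoint deterministic paths with $2,4,\dots,2m$ nodes. Attach a separate extra node to each path with probability $1/2$. Then $n=m^2+2m$, and each of $K_3,K_5,\dots,K_{2m+1}$ is a fair Bernoulli variable. The squared distance from any Gaussian vector is at least $cm$. ∎

## 5. Discussion

With affinity sets attached to shocks, one moment bound inside each set gives a Gaussian approximation that matches the independent benchmark up to logarithms. No condition across or outside the sets has to be checked.

The theorem does not contain that of Chandrasekhar et al. (2023). It needs a representation by independent shocks and moments of logarithmic order, and it does not cover general martingale arrays. It uses the true covariance, whose estimation is a separate problem. Finally, the best exponent of $L$ in Theorem 1 lies between $2$ and $11$, and we have not determined it.

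## References

Aizenman, M., Kesten, H., and Newman, C. M. (1987). Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Comm. Math. Phys.* 111.

Andrews, D. W. K. (1984). Non-strong mixing autoregressive processes. *J. Appl. Probab.* 21.

Aronow, P. M., and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. *Ann. Appl. Stat.* 11.

Baldi, P., and Rinott, Y. (1989). On normal approximations of distributions in terms of dependency graphs. *Ann. Probab.* 17.

Bhatia, R. (1997). *Matrix Analysis.* Springer.

Chandrasekhar, A. G., Jackson, M. O., McCormick, T. H., and Thiyageswaran, V. (2023). General covariance-based conditions for central limit theorems with dependent triangular arrays. arXiv preprint.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* 36.

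Chen, L. H. Y., and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* 32.

Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.

Fang, X., and Koike, Y. (2023). From $p$-Wasserstein bounds to moderate deviations. *Electron. J. Probab.* 28.

Gavinsky, D., Lovett, S., Saks, M., and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. *Random Structures Algorithms* 47.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13.

Janisch, M., and Lehéricy, T. (2022). Berry–Esseen-type estimates for random variables with a sparse dependency graph. arXiv:2212.02590.

Lachièze-Rey, R., Peccati, G., and Yang, X. (2020). Quantitative two-scale stabilization on the Poisson space. arXiv:2010.13362.

Madiman, M., and Barron, A. (2007). Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inform. Theory* 53.

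Nisan, N., and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.

Schramm, O., and Steif, J. E. (2010). Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.* 171.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170.

## Appendix: Proof of Theorem 1 and Proposition 1

We first work with Gaussian shocks. Let $G$ be standard Gaussian in $\mathbb R^N$, and let $W$ be standard Brownian motion in $\mathbb R^N$. Set $\varepsilon=M^{-40}$ and $t_*=1-\varepsilon$. Recall that $N\le M\le e^L$ and $L\ge5$.

A family of functions $(g_J)_{\emptyset\ne J\subseteq[N]}$ on $\mathbb R^N$ is *regular* if:

- each $g_J$ depends only on the coordinates in $J$;
- all the $g_J$ are constant on the cells of one product partition, with at most $M^9$ intervals per coordinate;
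- $U:=\sum_J|g_J|\le M^4$ everywhere.

Regularity is preserved by taking subfamilies and by substitutions $x\mapsto y+bx$ with $b>0$. Write

$$F=\sum_Jg_J,\qquad \Lambda_e=\sum_{J\ni e}|g_J|,\qquad \Lambda^*=\max_e\Lambda_e.$$

Functions are evaluated at $G$ unless another argument is shown. They are real-valued in Lemmas A.1–A.4.

A given threshold separates $W_{t_*}(e)$ from $W_1(e)$ with probability at most $\sqrt\varepsilon$. Thus every regular family, whether real or vector-valued, satisfies

$$\mathrm E|F(W_1)-F(W_{t_*})|^2\le4M^8\cdot NM^9\sqrt\varepsilon\le1.\tag{A.1}$$

For a unit vector $a\in\mathbb R^N$, define

$$Z_J=\sum_{e\in J}a_eG_e,\qquad \alpha_J=\sum_{e\in J}a_e^2,\qquad \ell_s(J)=e^{sZ_J-s^2\alpha_J/2}.$$

Let $\mathrm E_s$ denote expectation with $G$ replaced by $G+sa$. If $h$ depends only on the coordinates in $J$, then

$$\mathrm E_sh=\mathrm E[h\,\ell_s(J)].\tag{A.2}$$

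**Lemma A.1.** *Every regular family satisfies $|\mathrm E[GF]|^2\le CL(\mathrm EU+1)\max_e\mathrm E\Lambda_e$.*

*Proof.* Fix a unit vector $a$. Put $u=\mathrm EU$ and $\lambda=\max_e\mathrm E\Lambda_e$, and assume $u>0$. For $s>0$, (A.2) gives

$$\sum_J\mathrm E\big[|g_J|e^{s|Z_J|-s^2\alpha_J/2}\big]\le\mathrm E_sU+\mathrm E_{-s}U\le2M^4.$$

Also, $\sum_J\alpha_J\mathrm E|g_J|=\sum_ea_e^2\,\mathrm E\Lambda_e\le\lambda$. Apply Jensen's inequality to the probability measure $|g_J|\,d\mathrm P/u$ on pairs $(J,G)$. We obtain

$$\sum_J\mathrm E|g_JZ_J|\le\frac{s\lambda}2+\frac us\log\frac{2M^4}u\le\frac{s\lambda}2+\frac{CL(u+1)}s.$$

Independence gives $a\cdot\mathrm E[GF]=\sum_J\mathrm E[Z_Jg_J]$. Optimize over $s$ and then over $a$. ∎

**Lemma A.2.** *Every regular family satisfies $\operatorname{var}F\le CL^2\|\Lambda^*\|_2(\|U\|_2+1)+1$.*

*Proof.* The martingale $\mathrm E[F(W_1)\mid W_t]$ has stochastic integrand

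$$u_t=(1-t)^{-1/2}\,\mathrm E\big[G\,F(W_t+\sqrt{1-t}\,G)\mid W_t\big],$$

where $G$ is independent of $W$. Apply Lemma A.1 conditionally on $W_t$. Cauchy–Schwarz and the contraction property of conditional expectation give

$$\mathrm E|u_t|^2\le\frac{CL}{1-t}\|\Lambda^*\|_2(\|U\|_2+1).$$

Integrate over $[0,t_*]$, using $\log(1/\varepsilon)\le40L$. By (A.1), the remaining variance is at most one. ∎

The next lemma transfers the load bound to large shifts, for terms that put little weight on the direction of the shift.

**Lemma A.3.** *Suppose that a regular family has $\max_e\|\Lambda_e\|_L\le1$, and that $g_J=0$ whenever $\alpha_J>\eta$. If $s^2\eta L\le1$, then $\mathrm E_s(\Lambda^*)^2\le e^{12}$.*

*Proof.* Expand $\Lambda_e^L$ over tuples $J_1,\dots,J_L$ of sets containing $e$. For each nonzero term, the union $J$ of the tuple has $\alpha_J\le L\eta$. Moreover,

$$\ell_s(J)^L=\ell_{Ls}(J)\,e^{(L^2-L)s^2\alpha_J/2}.$$

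Apply (A.2) to each term. Then apply Hölder's inequality jointly over the tuple and $G$, with weight $\prod_i|g_{J_i}|$. This gives

$$\mathrm E_s\Lambda_e^L\le(\mathrm E\Lambda_e^L)^{1-1/L}\,(\mathrm E_{Ls}\Lambda_e^L)^{1/L}\,e^{L^2s^2\eta/2}\le M^4e^{L/2}.$$

Summing over $e$ yields $\mathrm E_s(\Lambda^*)^L\le e^{6L}$, which implies the claim. ∎

We now prove the main estimate.

**Lemma A.4.** *Suppose that a regular family has $\max_e\|\Lambda_e\|_L\le1$. Then $V(y)=\operatorname{var}F(G+y)$ satisfies*

$$|\nabla V(0)|\le CL^{9/2}\big(V(0)^{1/2}+L^{9/2}\big).$$

*Proof.* Fix a unit vector $a$. For $j\ge0$, put

$$\eta_j=4^{-j},\qquad R_j=2^jL^{-1/2},\qquad F_j=\sum_{J:\,\alpha_J\le\eta_j}g_J.$$

Let $V_j(s)=\operatorname{var}F_j(G+sa)$, $v_j=V_j^{1/2}$ and $D_j=V_j-V_{j+1}$. Since $F_0=F$, our task is to bound $|V_0'(0)|$.

*Step 1: adjacent scales.* The subfamily defining $F_j-F_{j+1}$ has $\eta_{j+1}<\alpha_J\le\eta_j$. Its own total mass and loads therefore satisfy

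$$U\le\eta_{j+1}^{-1}\sum_ea_e^2\Lambda_e\le4^{j+1}\Lambda^*.$$

For $|s|\le R_j$, Lemmas A.2 and A.3 bound the variance of $(F_j-F_{j+1})(G+sa)$ by $CL^24^j$. By the triangle inequality for standard deviations,

$$|v_j(s)-v_{j+1}(s)|\le KR_j\quad\text{for }|s|\le R_j,\qquad K=C_1L^{3/2},\tag{A.3}$$

where $C_1\ge1$ is absolute. Note that $KR_0\ge1$.

*Step 2: derivatives.* By (A.2),

$$V_j(s)=\sum_{J,J'}\mathrm E[g_Jg_{J'}\ell_s(J\cup J')]-\Big(\sum_J\mathrm E[g_J\ell_s(J)]\Big)^2,$$

where the sums run over the terms of $F_j$. This formula extends $V_j$ to an entire function. Since $|\ell_{x+iy}(J)|=\ell_x(J)e^{y^2\alpha_J/2}$, we have $|V_j(z)|\le2M^8e^{\eta_j|z|^2}$. In particular,

$$|V_j(z)|,\ |V_{j+1}(z)|\le e^{10L}\qquad\text{for }|z|\le4R_j.\tag{A.4}$$

The $i$th Taylor coefficient of $x\mapsto D_j(R_jx)$ is thus at most $2e^{10L}4^{-i}$ in absolute value. If we truncate at degree $10L$, the remainder and its first two derivatives are bounded by $C$ on $[-1,1]$.

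Bernstein's inequality states that a real polynomial $Q$ of degree $d$ satisfies $|Q'(x)|\le d(1-x^2)^{-1/2}\sup_{[-1,1]}|Q|$ for $|x|<1$. Apply it twice, on nested intervals, to the Taylor polynomial. We conclude that if $b\ge1$ and $|D_j|\le b$ on $[-R_j,R_j]$, then

$$|D_j'(s)|\le\frac{CLb}{R_j},\qquad |D_j''(s)|\le\frac{CL^2b}{R_j^2}\qquad\text{for }|s|\le R_j/2.\tag{A.5}$$

Let $j_*$ be the first index with $R_{j_*}\ge e^{5L}$. Then $j_*\le CL$. Cauchy's estimate and (A.4) give $|V_{j_*}''|\le1$ on $[-R_{j_*},R_{j_*}]$.

*Step 3: nonnegativity controls the large scales.* Put $H_0=KL^3$ and $v=v_0(0)\le M^4$. Let $j_0$ be the first index with $H_0R_{j_0}\ge v$. Then $j_0<j_*$, because $R_{j_*-1}\ge M^4$. By (A.3),

$$v_j(0)\le v+KR_j\le2H_0R_j\qquad\text{for }j\ge j_0.$$

Define the finite number

$$\gamma=\max\Big(H_0,\ \max_{j_0\le j<j_*}\ \sup_{|s|\le R_j}\frac{v_j(s)}{R_j}\Big).$$

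Let $j_0\le j<j_*$. By (A.3), $|D_j|\le3K\gamma R_j^2$ on $[-R_j,R_j]$. By (A.5), $|D_j''|\le CL^2K\gamma$ on half of that interval. Since $V_{j+1}=V_{j_*}+\sum_{j<i<j_*}D_i$, it follows that

$$|V_{j+1}''(s)|\le CH_0\gamma\qquad\text{for }|s|\le R_j.\tag{A.6}$$

A variance is nonnegative. Therefore, on the same interval,

$$V_{j+1}(s)\le V_{j+1}(s)+V_{j+1}(-s)\le2V_{j+1}(0)+CH_0\gamma s^2\le CH_0\gamma R_j^2.\tag{A.7}$$

Together with (A.3), this gives $v_j(s)\le C(H_0\gamma)^{1/2}R_j$. Hence $\gamma\le C(H_0\gamma)^{1/2}$, and so $\gamma\le CH_0$.

*Step 4: the small scales.* Set $\rho=R_{j_0}$. On $[-\rho,\rho]$, (A.6) and (A.7) now give $|V_{j_0+1}''|\le CH_0^2$ and $0\le V_{j_0+1}\le CH_0^2\rho^2$. Taylor's formula yields

$$|V_{j_0+1}'(0)|\le CH_0^2\rho.$$

For $i\le j_0$ and $|s|\le R_i$, summing (A.3) shows that $v_i(s)$ and $v_{i+1}(s)$ are at most $CH_0\rho$. Hence $|D_i|\le CKR_iH_0\rho$ there, and (A.5) gives $|D_i'(0)|\le CLKH_0\rho$.

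There are at most $CL$ such indices, so $|V_0'(0)|\le CH_0^2\rho$. By the choice of $j_0$, we have $H_0\rho\le2v+H_0$. Since $H_0=C_1L^{9/2}$ and $a$ was arbitrary, the lemma follows. ∎

Testing in a random direction extends this estimate to matrices without a factor of the dimension. Below, $\|\cdot\|_F$ is the Frobenius norm and $H=L^5$.

**Lemma A.5.** *Let $(f_J)$ be a regular $\mathbb R^p$-valued family with $p\le M^4$. Suppose that $\sum_J|f_J|\le M^2$ and $\max_e\|\Lambda_e\|_L\le e^5$. Let $V(y)$ be the covariance matrix of $\sum_Jf_J(G+y)$. Then every orthogonal projection $\Pi$ satisfies*

$$\sum_e\|\Pi\,\partial_eV(0)\,\Pi\|_F^2\le CH^2\big(\operatorname{tr}(\Pi V(0))+H^2\big).$$

*Proof.* Assume $\Pi\ne0$. Take $\theta\sim\mathcal N(0,\Pi)$ independent of $G$, and define

$$\kappa_\theta=\frac{|\theta|}{M^2}+\max_e\Big\|\sum_{J\ni e}|\theta\cdot f_J|\Big\|_L,$$

where the norm is taken over $G$ only. For fixed $G$, Minkowski's inequality over $\theta$ bounds the $L^L$ norm of the inner sum by $\sqrt L\,\Lambda_e$. Using $N^{1/L}\le e$ and $p\le M^4$, we get $(\mathrm E\kappa_\theta^4)^{1/4}\le C\sqrt L$.

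For fixed $\theta\neq0$, the family $(\theta\cdot f_J/\kappa_\theta)$ satisfies the hypotheses of Lemma A.4. Thus

$$|\nabla(\theta^\top V\theta)(0)|^2\le C\kappa_\theta^2L^9\big(\theta^\top V(0)\theta+\kappa_\theta^2L^9\big).$$

Average over $\theta$. For symmetric $A$,

$$\mathrm E(\theta^\top A\theta)^2=(\operatorname{tr}\Pi A)^2+2\|\Pi A\Pi\|_F^2.$$

This identity bounds the average of the left side from below. It also gives $\|\theta^\top V(0)\theta\|_2\le\sqrt3\operatorname{tr}(\Pi V(0))$. Cauchy–Schwarz on the right side finishes the proof. ∎

**Proof of Theorem 1.** Rescale so that $k=1$. Put $f_J=\sum_iX_i\mathbf 1\{J_i=J\}$, and discard the constant $f_\emptyset$. Each $f_J$ depends only on the shocks in $J$.

From now on $\Lambda_e$ denotes $\sum_{J\ni e}\|f_J\|$, which is at most the original load. Assumption 2 gives $\sum_J\|f_J\|\le M^2$.

*Step 1: reduction to finite dimension.* Let $p$ count the eigenvalues greater than one. Then $p\le\operatorname{tr}\Sigma\le M^4$. Projecting onto the corresponding eigenvectors does not increase the loads.

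In the orthogonal complement, couple $S$ to an independent Gaussian vector with the same mean and covariance. The mean squared cost is $2\sum_{\lambda_j\le1}\lambda_j$. It remains to prove $\mathcal W_2^2\le CL^{11}p$ when $\mathcal H=\mathbb R^p$ and $1\le p\le M^4$.

*Step 2: reduction to Gaussian shocks.* Let $q=\lceil M^8\rceil$. Let $\zeta$ consist of $q$ independent copies of each shock, independent of $W$. Divide $\mathbb R$ into $q$ intervals of equal standard Gaussian measure. Take $\xi_e$ to be its $b$th copy when $W_1(e)$ falls in the $b$th interval.

This preserves the joint law of the shocks. For almost every $\zeta$, the $f_J$ form a regular family in $W_1$, with total mass at most $M^2$.

Two conditionally independent selections from $\zeta$ use the same copy of each shock with probability $1/q$, independently across shocks. Let $h=\sum_Rh_R$ be the Hoeffding decomposition of a square-integrable function of the shocks. Then

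$$\operatorname{var}\mathrm E[h\mid\zeta]=\sum_{R\ne\emptyset}q^{-|R|}\mathrm Eh_R^2\le q^{-1}\operatorname{var}h.\tag{A.8}$$

Let $\mathcal F_t$ be generated by $\zeta$ and by $W$ up to time $t$. Define

$$m_t=\mathrm E[S\mid\mathcal F_t],\qquad V_t=\operatorname{cov}(S\mid\mathcal F_t).$$

Apply (A.8) to the entries of $S$ and of $SS^\top$. Since $|S|\le M^2$, we obtain

$$\mathrm E|m_0-\mu|^2\le1,\qquad \mathrm E\|V_0-\Sigma\|_{\rm op}\le C.\tag{A.9}$$

*Step 3: stopping.* The nonnegative martingale $\sum_e\mathrm E[\Lambda_e^L\mid\mathcal F_t]$ has mean at most $M$. Let $\tau$ be the first time it is at least $e^{5L}$, capped at $t_*$. The maximal inequality gives $\mathrm P(\tau<t_*)\le M^{-4}$. Together with (A.1), this yields

$$\mathrm E\operatorname{tr}V_\tau=\mathrm E|S-m_\tau|^2\le C.\tag{A.10}$$

Given $\zeta$, both $m_t$ and $V_t$ are smooth functions of $(t,W_t)$, with bounded derivatives for $t\le t_*$. Itô's formula gives

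$$dm=\Gamma\,dW,\qquad dV=\sum_eV^{(e)}dW(e)-\Gamma\Gamma^\top dt,$$

where $\Gamma$ is the spatial Jacobian of $m$ and $V^{(e)}$ is the $e$th spatial derivative of $V$.

For $t<\tau$, apply Lemma A.5 to the family $x\mapsto f_J(W_t+\sqrt{1-t}\,x)$. For every projection $\Pi$,

$$\sum_e\|\Pi V^{(e)}\Pi\|_F^2\le\frac{CH^2}{1-t}\big(\operatorname{tr}(\Pi V_t)+H^2\big).\tag{A.11}$$

*Step 4: a square root of the remaining covariance.* Define symmetric matrix processes $\Theta$, $A$ and $A_e$ by

$$A=(V+\Theta)^{1/2},\qquad AA_e+A_eA=V^{(e)},\qquad \frac{d\Theta}{dt}=\sum_eA_e^2,\qquad \Theta_0=H^2I.$$

This is a pathwise ordinary differential equation for $\Theta$. Its right side is positive semidefinite. It is also bounded and locally Lipschitz while $\Theta\succeq H^2I$. Hence it has a unique adapted solution on $[0,t_*]$, and $A\succeq HI$ throughout.

Fix $t<\tau$, and work in an eigenbasis of $A$, with eigenvalues $s_i\ge H$. In this basis,

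$$(A_e)_{ij}=\frac{V^{(e)}_{ij}}{s_i+s_j},\qquad \frac1{(s_i+s_j)^2}\le\int_{\max(s_i,s_j)}^\infty\frac{2\,du}{u^3}.$$

Let $\Pi_u$ project onto the eigenvectors with $s_i\le u$. Whenever $\Pi_u\ne0$, we have $\operatorname{tr}(\Pi_uV_t)+H^2\le2\sum_{s_i\le u}s_i^2$. So (A.11) gives

$$\sum_e\|A_e\|_F^2\le\frac{CH^2}{1-t}\int_0^\infty\frac2{u^3}\sum_{s_i\le u}s_i^2\,du=\frac{CH^2p}{1-t}.$$

Integrating over time,

$$\operatorname{tr}\Theta_\tau=H^2p+\int_0^\tau\sum_e\|A_e\|_F^2\,dt\le CH^2Lp.\tag{A.12}$$

*Step 5: the coupling.* The square root is smooth on positive definite matrices, so $A$ is a semimartingale. Compare the Itô differentials of the two sides of $A^2=V+\Theta$. The term $d\Theta$ cancels the quadratic variation term, leaving

$$dA=D\,dt+\sum_eA_e\,dW(e),\qquad AD+DA=-\Gamma\Gamma^\top,$$

with $D$ symmetric. Put $K=A^{-1}D$ and $Q=A^{-1}\Gamma\Gamma^\top A^{-1}$. Then $K+K^\top=-Q$. Define $B$ and $\tilde m$ by

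$$dB=BK\,dt,\quad B_0=A_0,\qquad\qquad d\tilde m=BA^{-1}dm,\quad \tilde m_0=m_0.$$

These satisfy

$$d(BB^\top)=-BQB^\top dt=-d\langle\tilde m\rangle.$$

In particular, $B$ is bounded. For each $u\in\mathbb R^p$, the process $\exp\big(iu\cdot\tilde m_t-\tfrac12|B_t^\top u|^2\big)$ is a bounded martingale. Let $Z\sim\mathcal N(0,I_p)$ be independent of everything else. Optional stopping shows that, given $\zeta$,

$$\tilde S:=\tilde m_\tau+B_\tau Z\sim\mathcal N(m_0,V_0+H^2I).$$

Set $\Delta=A-B$. Then

$$d\Delta=\Delta K\,dt+\sum_eA_e\,dW(e),\qquad d(m-\tilde m)=\Delta A^{-1}\Gamma\,dW.$$

The drift of $|m-\tilde m|^2$ is $\operatorname{tr}(\Delta Q\Delta^\top)$. The drift of $\|\Delta\|_F^2$ is $-\operatorname{tr}(\Delta Q\Delta^\top)+\sum_e\|A_e\|_F^2$. The terms involving $Q$ cancel, so (A.12) gives

$$\mathrm E\big[|m_\tau-\tilde m_\tau|^2+\|\Delta_\tau\|_F^2\big]=\mathrm E\int_0^\tau\sum_e\|A_e\|_F^2\,dt\le CH^2Lp.$$

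Also, $\|B_\tau\|_F^2\le2\|\Delta_\tau\|_F^2+2\operatorname{tr}(V_\tau+\Theta_\tau)$. Combining these bounds with (A.10) and (A.12),

$$\mathrm E|S-\tilde S|^2\le CH^2Lp.$$

Finally, $\tilde S$ has the same law as $m_0+(V_0+H^2I)^{1/2}Z$. Positive semidefinite matrices satisfy $\|P^{1/2}-R^{1/2}\|_{\rm op}^2\le\|P-R\|_{\rm op}$ (Bhatia, 1997, Theorem X.1.1). Comparing with $\mu+\Sigma^{1/2}Z$ and using (A.9),

$$\mathcal W_2\big(\tilde S,\mathcal N(\mu,\Sigma)\big)^2\le1+p(H^2+C).$$

The triangle inequality and $H^2L=L^{11}$ complete the proof. ∎

**Proof of Proposition 1.** Take $k=1$, and use the construction in Step 2 above. Apply Lemma A.2 conditionally on $\zeta$, and then average using Cauchy–Schwarz. By (A.9),

$$\operatorname{var}S=\mathrm E\operatorname{var}(S\mid\zeta)+\operatorname{var}m_0\le CL^2\|\Lambda^*\|_2\Big(\Big\|\sum_i|X_i|\Big\|_2+1\Big)+2.$$

Assumption 3 gives $\|\Lambda^*\|_2\le N^{1/L}\le e$. Rescaling proves the claim. ∎
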